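\documentclass[submission]{eptcs}
\providecommand{\event}{}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\del}{\Delta_{\alpha p}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Derivatives of Uniform Random Expressions:\\ A Threshold at Logarithmic Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Derivatives of Uniform Random Expressions}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Equivalence of regular expressions, and of expressions of Kleene algebra with
tests (KAT), can be decided by exploring sets of partial derivatives.
Experiments with uniform random expressions suggest that this method is
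efficient on average. We prove that this depends on the size of the alphabet.
Consider uniform regular expressions of size $n$ over $k$ letters, without the
constant $0$. There are constants $c,C>0$ for which the following holds. If
$C\log n\le k\le n$, the average number of sets of partial derivatives is
$(1/4+o(1))n$, and so is the average size of the minimal deterministic
automaton. If $2\le k\le c\log n$, the number of sets is $2^{n^{\Omega(1)}}$
with high probability. If $C\le k\le c\log n$, even the minimal deterministic
automaton has $2^{2^{\Omega(k)}}$ states on average. The linear upper bound
extends to KAT expressions whose tests are leaves drawn from a set of at most
$3k$ Boolean expressions. When $0$ belongs to that set, the bound holds for all
$C\le k\le n$.
\end{abstract}

\section{Introduction}
Kleene algebra with tests (KAT) adds Boolean guards to regular
expressions~\cite{kozen97}, and in this way turns program equivalence and
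propositional Hoare logic into questions about equations~\cite{kozen00}.
Equivalence is PSPACE-complete, with or without tests~\cite{cks96}.
Nevertheless, procedures based on derivatives do well in practice. Almeida,
Broda and Moreira~\cite{abm12} gave such a procedure for KAT, following earlier
work on regular expressions~\cite{amr09}. It runs through the sets of partial
derivatives~\cite{antimirov96} of the given expressions, and thus builds a
deterministic automaton (DFA) on the fly. In their experiments with uniform
random expressions of size $n$, comparing an expression with itself took between
$0.14n$ and $0.17n$ iterations on average. Later procedures have also been
evaluated on random expressions~\cite{pous15}.

The theory that should explain these observations deals with nondeterministic
automata (NFAs). Nicaud~\cite{nicaud09} showed that the position automaton has
linear average size. Broda \emph{et al.}~\cite{bmmr11} bounded the average
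number of partial derivatives by a multiple of $n$ whose coefficient tends to
$1/4$ as the alphabet grows, and they also treated KAT~\cite{bmmr13}. These
results do not control the number of \emph{sets} of partial derivatives.
Koechlin, Nicaud and Rotondo~\cite{knr19} proved that, over a fixed alphabet, a
uniform expression can be simplified to one of constant expected size;
see~\cite{bmmr21} for a discussion. Its minimal DFA is therefore bounded in
probability, but this says nothing about a procedure that does not simplify, or
about alphabets that grow with $n$. Superpolynomial lower bounds for
determinization are known for random automata~\cite{dfn13,cdkn24}, whose
structure is quite different.

In this paper we show that the average cost of the derivative method changes
from superpolynomial to linear when the number $k$ of letters is of order
$\log n$. For uniform regular expressions without $0$, which is the model
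of~\cite{nicaud09,bmmr11}, and for suitable constants $c,C>0$, we prove three
results. For $C\log n\le k\le n$ there are $n/4+O(n/\sqrt k)$ sets of partial
derivatives on average, and no automaton is asymptotically smaller
(Theorem~\ref{th:quarter}). For $2\le k\le c\log n$, and so for every fixed
alphabet with two or more letters, almost all expressions have
$2^{n^{\Omega(1)}}$ such sets (Theorem~\ref{th:small}). For $C\le k\le c\log n$
the minimal DFA has at least $2^{2^{ck}}$ states on average
(Theorem~\ref{th:minimal}). Hence, when $k$ is a small multiple of $\log n$,
every conversion into DFAs has superpolynomial average cost, whatever
simplifications it performs. The linear bound is proved for KAT expressions
whose tests are leaves, of at most $3k$ kinds (Theorem~\ref{th:linear}), and we
apply it to derivatives modulo Hoare assumptions. The lower bounds concern
regular expressions only.

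\section{Preliminaries}
We recall the definitions of~\cite{abm12} that we need, and describe the random
model. Logarithms are to base $2$. The letters $c$ and $C$ denote positive
absolute constants, which may change between occurrences. The constants in
$O(\cdot)$ are also absolute. We always assume that $2\le k\le n$ and that $n$
is sufficiently large. An event holds \emph{with high probability} if its
probability tends to $1$ as $n\to\infty$, uniformly in the stated range of $k$.

\subsection{Expressions and Partial Derivatives}
Let $\Sigma$ be a set of $k$ \emph{actions}, or letters. Let $B$ be a set of
Boolean expressions over some primitive tests, with $1\le|B|\le3k$.
\emph{Expressions} are the trees given by
\[
 e\ :=\ p\in\Sigma \mid b\in B\mid (e+e)\mid (e\cdot e)\mid e^* .
\]
Each $b\in B$ is a single leaf, and the size $|e|$ is the number of nodes. For
instance, $B$ may consist of $0$, $1$, at most $k$ primitive tests, and their
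negations. By \emph{regular expressions} we mean the case $B=\{1\}$. We then
write $\lang(e)$ for the language of $e$ and $\f{sc}(e)$ for the number of
states of its minimal DFA.

Let $\f{At}$ be the set of truth assignments to the primitive tests. For
$\alpha\in\f{At}$, the value $\f{E}_\alpha(e)\in\{0,1\}$ is obtained by
evaluating tests under $\alpha$, actions as $0$, starred expressions as $1$,
sums as disjunctions and products as conjunctions. Partial derivatives are
defined by $\del(p)=\{1\}$, by $\del(e)=\emptyset$ for every other leaf $e$, and
by
\begin{align*}
 \del(e+f)&=\del(e)\cup\del(f), \qquad\qquad \del(e^*)=\del(e)\cdot e^*,\\
 \del(ef)&=\begin{cases}\del(e)\cdot f&\text{if }\f{E}_\alpha(e)=0,\\
 \del(e)\cdot f\ \cup\ \del(f)&\text{if }\f{E}_\alpha(e)=1.\end{cases}
\end{align*}
Here $D\cdot f=\{gf\mid g\in D\}$, except that $D\cdot1=D$ and
$D\cdot0=\emptyset$. Iterating from $\{e\}$ gives a set $\Delta_x(e)$ for each
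$x\in(\f{At}\cdot\Sigma)^*$. For regular expressions we omit the assignments.
The quantity that we study is
\[
 H(e)=\text{the number of distinct nonempty sets }\Delta_x(e).
\]
For regular expressions, $\f{sc}(e)\le H(e)+1$.

The procedure $\f{equiv}$ of~\cite{abm12} spends one iteration on each pair
$(\Delta_x(e),\Delta_x(f))\ne(\emptyset,\emptyset)$, and stops early only if $e$
and $f$ are inequivalent. So it makes at most $(H(e)+1)(H(f)+1)$ iterations. It
makes at least $H(e)$ if $e$ and $f$ are equivalent, and exactly $H(e)$ if
$f=e$.

\subsection{Positions and Runs}
A \emph{position} is a leaf that carries an action. Going from a position $y$ up
to the root, list every starred subexpression that is met, and the right operand
of every product that is reached from its left operand. Delete the entries equal
to the leaf $1$. The remaining entries $f_1,\ldots,f_r$ are the \emph{factors}
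of $y$, and its \emph{continuation} is
$\f{con}(y)=(\cdots((1f_1)f_2)\cdots)f_r$. The list of factors can be read back
from the continuation.

We use the usual sets $\f{First}$ and $\f{Last}$, computed with all tests
replaced by $1$. We write $y\to y'$ if $y\in\f{Last}(g)$ and $y'\in\f{First}(g')$
for a subexpression $gg'$, or $y\in\f{Last}(g)$ and $y'\in\f{First}(g)$ for a
subexpression $g^*$. A position is \emph{live} unless it lies in the right
operand of a product whose left operand is the leaf $0$.

Let $\bar e$ be $e$ with every position made into an action of its own. A
\emph{run} on $x=\alpha_1p_1\cdots\alpha_tp_t$, where $t\ge1$, is a sequence of
positions $y_1,\ldots,y_t$ carrying $p_1,\ldots,p_t$ such that
$\Delta_{\alpha_1y_1\cdots\alpha_ty_t}(\bar e)\ne\emptyset$. Let $S_x$ be the
set of last positions of the runs on $x$. Then
\begin{equation}\label{eq:con}
 \Delta_x(e)=\{\f{con}(y)\mid y\in S_x\}.
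\end{equation}
Moreover, a run starts in $\f{First}(e)$, follows $\to$, and visits only live
positions. These facts follow from the definitions by induction, as
in~\cite{cz02}; the only effect of tests is to remove runs. In a regular
expression the runs are exactly the paths from $\f{First}(e)$ along $\to$, and
every position lies on a run that ends in $\f{Last}(e)$.

\subsection{Uniform Random Expressions}
Let $\PP_n$ and $\EE_n$ refer to the uniform distribution on expressions of size
$n$. We use its standard description by branching processes, for which we refer
to~\cite{janson12}. Put
\[
 K=k+|B|,\qquad \rho=\frac1{1+\sqrt{8K}},\qquad q=\frac{1-\rho}4 .
\]
Then $K\le4k$, $1/5<q<1/4$ and $2q^2/K=\rho^2$. Give \emph{weight} $\rho$ to the
star, $q$ to each binary operator, and $2q/K$ to each leaf symbol. These weights
add up to $1$. Let $\tau$ be the expression grown from the root by choosing all
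symbols independently with these probabilities. It is a critical Galton--Watson
tree. All expressions of size $n$ have the same probability $(2q/K)\rho^{n-1}$,
so $\PP_n$ is the law of $\tau$ given $|\tau|=n$. Equivalently, one may draw $n$
independent symbols and condition on their forming an expression in prefix
notation.

A \emph{context} $\gamma$ is an expression with holes. Holes do not count as
nodes, and the weight $\omega(\gamma)$ is the product of the weights of the
nodes. An expression \emph{begins with} $\gamma$ if it is obtained by filling
the holes of $\gamma$. An \emph{occurrence} of $\gamma$ is a node whose
subexpression begins with $\gamma$.

A \emph{step} goes from a node to one of its children. There are five kinds of
steps, with weights $\rho,q,q,q,q$, which again add up to $1$. A \emph{random
path} takes independent steps with these probabilities, and has an independent
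copy of $\tau$ as the other operand at each binary step. Consider a property of
the steps of a path and of these operands. By linearity of expectation, the
expected number of paths with $d$ steps from the root of $\tau$ that have the
property equals the probability that the random path with $d$ steps has it. We
call this the \emph{path formula}; cf.~\cite{lpp95}.

\begin{lemma}\label{lem:count}
Let $\gamma$ be a context with $s$ nodes and $r$ holes.
\begin{enumerate}
\item[(a)] $\PP(|\tau|=n)=\Theta(n^{-3/2})$. Hence
$\PP_n(A)\le Cn^{3/2}\,\PP(\tau\in A)$ for every set $A$.
\item[(b)] $\PP_n(e\text{ begins with }\gamma)\le C(s+1)^{3/2}\omega(\gamma)$. If
$s\le n/2$ and $r\le\sqrt{n/2}$, then this probability is at least
$cr\,\omega(\gamma)$.
\item[(c)] Under $\PP_n$, the expected number of occurrences of $\gamma$ is at
most $Cn(s+1)^{1/2}\omega(\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
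Let $Y_m$ be a sum of $m$ independent variables that take the values $-1,0,1$
with probabilities $2q,\rho,2q$. By the cycle lemma, $r$ independent copies of
$\tau$ have total size $m$ with probability $\frac rm\PP(Y_m=-r)$. So, for
$s<n$,
\begin{equation}\label{eq:dwass}
 \PP(|\tau|=n\text{ and }\tau\text{ begins with }\gamma)
 =\omega(\gamma)\,\frac r{n-s}\,\PP(Y_{n-s}=-r).
\end{equation}
Contract a marked occurrence of $\gamma$ to one node with $r$ children. The
cycle lemma then shows that the expressions of size $n$ with a marked occurrence
have total weight $\omega(\gamma)\PP(Y_{n-s}=-r)$.

Let $m\ge n/2$. The number of nonzero summands of $Y_m$ is at least $m/2$, except
with exponentially small probability. It has a given parity with probability at
least $(1-(1-2\rho)^m)/2\ge1/3$, because $\rho\ge c/\sqrt n$. Conditioning on
this number and estimating binomial coefficients gives
$\PP(Y_m=-r)\le C/\sqrt m$ for all $r$, and $\PP(Y_m=-r)\ge c/\sqrt m$ for
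$0\le r\le\sqrt m$. This proves (a), and it proves (b) and (c) for $s\le n/2$.
For $s>n/2$, both upper bounds follow from the bound $Cn^{3/2}\omega(\gamma)$.
\end{proof}

\section{Counting Derivatives over Large Alphabets}
Let $\f{mult}(e)$ be the number of sets of two or more positions that are
contained in some $S_x$. By~\eqref{eq:con},
\begin{equation}\label{eq:H}
 H(e)\le1+|\{\f{con}(y)\mid y\text{ is live}\}|+\f{mult}(e).
\end{equation}
To bound $\f{mult}(e)$ we follow simultaneous runs backwards, until they meet or
have read a small fixed fraction of the alphabet. The positions that they visit
are close together in the tree and carry few different actions. We show that
such sets of positions are rare.

\subsection{Connected Sets of Positions}
A step is \emph{left-blocked} if it goes to the right operand of a product whose
left operand is a position. \emph{Right-blocked} steps are defined
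symmetrically. A downward path is \emph{open} if it has no left-blocked step, or
has no right-blocked step. Two positions are \emph{linked} if the two paths that
lead to them from the children of their lowest common ancestor are open. The
\emph{components} of a set of positions are those of the graph of links on that
set, and the set is \emph{connected} if it has one component.

The path from a subexpression $g$ to a member of $\f{First}(g)$ has no
left-blocked step. The path to a member of $\f{Last}(g)$ has no right-blocked
step. Therefore distinct positions $y,y'$ are linked if $y\to y'$, and also if
both are in $\f{First}(e)$.

Let $U$ be a set of $u\ge1$ positions. The paths from the root to $U$ form a
tree with $u-1$ branching nodes. Deleting the steps that leave these nodes cuts
it into $2u-1$ paths, which we call \emph{segments}. A segment may have no
steps. The \emph{rooted skeleton} of $U$ is the context formed by this tree
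together with the top symbol of each operand that hangs from it, with the
members of $U$ marked. The \emph{skeleton} of $U$ is the part of this context
that starts at the lowest common ancestor of $U$.

In the rest of this section we put $L=k$ if $0\in B$, and $L=n$ otherwise.

\begin{lemma}\label{lem:sets}
Let $1\le h\le u$.
\begin{enumerate}
\item[(a)] The skeletons of connected sets of size $u$ have total weight at most
$C^u$.
\item[(b)] Under $\PP_n$, the expected number of connected sets of size $u$ is
at most $C^un$.
\item[(c)] Under $\PP_n$, the expected number of sets of $u$ live positions with
at most $h$ components is at most $C^uL^{3h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the members of $U$ below a segment do not form a union of
components. Then the segment separates two linked positions, and so it is open.
The other segments determine distinct nonempty sets of components, any two of
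which are nested or disjoint. With $h$ components there are at most $2h-1$ such
segments. The segment that starts at the root is one of them.

Let $\theta=1.005$, and weigh a context with $s$ nodes by $\theta^s\omega$. A
step of a segment contributes at most two nodes. The left-blocked steps have
weight $q\cdot2qk/K\ge0.02$, and so do the right-blocked ones. Hence the open
segments have total modified weight at most
\[
 2\sum_{i\ge0}(0.98\,\theta^2)^i\le200 .
\]
There are at most $4^u$ shapes for the branching. Each branching node and each
marked leaf contributes at most $\theta$ when we sum over its symbol. So the
skeletons of connected sets have total modified weight at most
$(4\cdot200^2\theta^2)^u$. This gives (a). It gives (b) by
Lemma~\ref{lem:count}(c), since $(s+1)^{1/2}\le C\theta^s$.

For (c), choose in at most $2^{2u}$ ways a set of at most $2h-1$ segments that
need not be open. Each has fewer than $n$ steps, so its possible forms have total
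weight at most $n$. By Lemma~\ref{lem:count}(a) the expectation is at most
$C^un^{3/2}n^{2h-1}\le C^un^{3h}$.

If $0\in B$, use $\theta=1+0.005/k$ instead. No segment goes to the right operand
of a product whose left operand is $0$, and this excluded step has weight
$2q^2/K\ge0.02/k$. So the possible forms of a segment have total modified weight
at most $\sum_i(\theta^2(1-0.02/k))^i\le101k$. Since
$(s+1)^{3/2}\le Ck^{3/2}\theta^s$, Lemma~\ref{lem:count}(b) gives the bound
$C^uk^{3/2}k^{2h-1}\le C^uk^{3h}$.
\end{proof}

\subsection{A Linear Bound}
\begin{lemma}\label{lem:window}
Let $j\ge1$, and let $S\subseteq S_x$ with $|S|\ge2$. There is a set
$U\supseteq S$ of live positions that carries at most $\min(j,2|U|/3)$ different
actions, and that is connected or has at most $|U|/j$ components.
\end{lemma}
\begin{proof}
Let $p_1,\ldots,p_t$ be the actions of $x$. For each member of $S$, choose a run
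on $x$ that ends there. Let $U_i$ be the set of $i$th positions of these runs.
Let $t_0$ be the largest $i$ with $|U_i|=1$; if there is none, put $t_0=0$ and
$U_0=\emptyset$. For $i>t_0$, the action $p_i$ is carried by at least two members
of $U_i$.

Suppose that $p_{t_0+1},\ldots,p_t$ include fewer than $j$ different actions.
Take $U=U_{t_0}\cup\cdots\cup U_t$. This set is connected, because the runs meet
at time $t_0$ or all start in $\f{First}(e)$. It carries at most $j$ actions.
Each of them occurs at least twice in $U$, with at most one exception, and $p_t$
is not an exception. So their number is at most $2|U|/3$.

Otherwise, choose $t_1>t_0$ such that $p_{t_1},\ldots,p_t$ include exactly $j$
different actions, and take $U=U_{t_1}\cup\cdots\cup U_t$. Each action occurs at
least twice in $U$. Each component contains all the positions that some run
visits from time $t_1$ on, so it has at least $j$ members.
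\end{proof}

\begin{proposition}\label{prop:mult}
If $k\ge C\log L$, then $\EE_n[\f{mult}]=O(\min(n,L^3)\,k^{-2/3})$.
\end{proposition}
\begin{proof}
Let $j=\lfloor\varepsilon k\rfloor$, where the constant $\varepsilon<1$ is fixed
below. We choose the constant in the hypothesis so that $j\ge\log L$. Given
everything except the names of the actions, these names are independent and
uniform. Put $a=\min(j,\lfloor2u/3\rfloor)$. Then $u\ge2$ given positions carry
at most $a$ different actions with probability at most
\[
 \binom ka\Big(\frac ak\Big)^u\le3^a\Big(\frac ak\Big)^{u-a}
 \le3^u\Big(\frac{\min(j,u)}k\Big)^{u/3}.
\]
By Lemma~\ref{lem:sets}, the expected number of connected sets of $u$ live
positions is at most $C^u\min(n,L^3)$. For sets with at most $u/j$ components it
is at most $C^uL^{3u/j}\le(8C)^u$. A set of size $u$ has $2^u$ subsets, so
Lemma~\ref{lem:window} gives
\[
 \EE_n[\f{mult}]\le\min(n,L^3)\sum_{u\ge2}
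 \bigg(C_0\Big(\frac{\min(j,u)}k\Big)^{1/3}\bigg)^u,
\]
where $C_0$ does not depend on $\varepsilon$. Fix $\varepsilon$ with
$C_0\varepsilon^{1/3}\le1/2$. The term of index $u$ is then at most
$C_0^2(u/k)^{2/3}2^{2-u}$, and the sum is $O(k^{-2/3})$.
\end{proof}

\begin{theorem}\label{th:linear}
There is a constant $C$ such that the following holds for uniform KAT
expressions with $1\le|B|\le3k$.
\begin{enumerate}
\item[(a)] If $C\log n\le k\le n$, then $\EE_n[H]=O(n)$.
\item[(b)] If $0\in B$ and $C\le k\le n$, then $\EE_n[H]=O(\min(n,k^3))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:mult} applies in both cases. The expected number of live
positions is $O(\min(n,L^3))$, by Lemma~\ref{lem:sets}(c) with $u=h=1$. The
result follows from~\eqref{eq:H}.
\end{proof}

The bound in (b) is eventually independent of $n$, because the occurrences of
$0$ make most of a large expression inaccessible.

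\subsection{Asymptotic Minimality}
For regular expressions we can determine the leading term. The upper bound
combines Proposition~\ref{prop:mult} with a count of partial derivatives that
agrees with~\cite{bmmr11}. The lower bound uses a fooling set~\cite{birget92}.

\begin{theorem}\label{th:quarter}
For uniform regular expressions with $C\log n\le k\le n$, the averages of $H(e)$,
of $\f{sc}(e)$, and of the least number of states of an NFA for $\lang(e)$ are
all $n/4+O(n/\sqrt k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}(c) there are $O(n/\sqrt k)$ stars on average. An
expression with $i$ stars has $(n-1-i)/2$ binary nodes, each of which is a
product with probability $1/2$. So there are $n/4+O(n/\sqrt k)$ products on
average. A continuation other than $1$ is determined by the product or star that
supplies its first factor. The upper bounds now follow from~\eqref{eq:H} and
Proposition~\ref{prop:mult}.

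Call a product $v=gg'$ \emph{plain} if it satisfies two conditions. First, no
star and no leaf $1$ can be reached from the root of $g$ by zero or more steps
that go to an operand of a sum or to the right operand of a product. Second, the
same holds for $g'$, with left operands in place of right ones. By
Lemma~\ref{lem:count}(c), the expected number of products that are not plain is
at most
\[
 Cn\sum_{i\ge0}(i+3)^{1/2}(3q)^i(\rho+2q/K)=O(n/\sqrt k).
\]
For plain $v$, let $y_v$ be the rightmost leaf of $g$ and $z_v$ the leftmost leaf
of $g'$. Both are positions, and $g'$ does not accept the empty word. The
successors of $y_v$ are therefore exactly the members of $\f{First}(g')$, one of
which is $z_v$.

Call a position \emph{isolated} if every $S_x$ that contains it is a singleton.
All but $2\,\f{mult}(e)$ positions are isolated. Call a plain $v$ \emph{good} if
$y_v$ is isolated in $e$ and $z_v$ is isolated in the mirror image of $e$. The
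maps $v\mapsto y_v$ and $v\mapsto z_v$ are injective, and the mirror image is
also uniform. So there are $n/4-O(n/\sqrt k)$ good products on average.

For good $v$, choose a word $w_v$ with $S_{w_v}=\{y_v\}$. Let $w'_v$ be the word
carried by some path that starts at $z_v$ and ends in $\f{Last}(e)$. Every path
that carries $w'_v$ and ends in $\f{Last}(e)$ starts at $z_v$. Thus, for good
$v$ and $v'$, we have $w_vw'_{v'}\in\lang(e)$ if and only if $y_v\to z_{v'}$. In
particular, $w_vw'_v\in\lang(e)$.

If $y_v\to z_{v'}$, then $z_{v'}$ lies in the right operand of $v$. The path to
$z_{v'}$ from the right operand of $v'$ only goes left, so $v$ is $v'$ or an
ancestor of $v'$. Hence $w_vw'_{v'}$ and $w_{v'}w'_v$ are both accepted only if
$v=v'$. In any NFA for $\lang(e)$, the states reached after $w_v$ on accepting
computations for the words $w_vw'_v$ must then be distinct.
\end{proof}

\section{Counting Derivatives over Small Alphabets}
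In this section and the next we consider regular expressions. A \emph{universal
star} is the star of a sum, bracketed in any way, whose summands are the $k$
actions, each taken once. Universal stars have size $2k$ and total weight
\[
 \pi_0\ge\rho\,q^{k-1}\,k!\,\Big(\frac{2q}{k+1}\Big)^k\ge2^{-Ck}.
\]
A run that enters a universal star can stay there on every input. We use many
such stars as bits of memory that can be set independently.

\subsection{Keys and Cells}
Fix $m\ge1$. A \emph{key} is a product, bracketed in any way, of $t$ leaves, of
which $m$ are actions and the others are $1$. It spells a word of length $m$. We
choose $t$ as follows. Put $\xi=4\rho^2<1/8$ and
\[
 \lambda=\frac{k\xi}{1-\xi}=\frac{4k}{8k+5+2\sqrt{8k+8}} .
\]
This number increases with $k$, and $8/31<\lambda<1/2$. By the usual estimate
of Catalan numbers, the keys have total weight
$\Theta(t^{-3/2})\binom tmk^m\xi^t$. Moreover,
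\[
 \sum_{t\ge m}\binom tmk^m\xi^t=\frac{\lambda^m}{1-\xi}.
\]
When these terms are normalized to a distribution, $t-m$ has mean
$(m+1)\xi/(1-\xi)\le2m/7$. So the terms with $t\le2m$ make up at least half of
the sum. We can therefore fix $t\le2m$ such that the total weight of keys lies
between $cm^{-5/2}\lambda^m$ and $C\lambda^m$.

A \emph{cell} is a subexpression $(wV)^*$, where $w$ is a key and $V$ is a
universal star. All cells have the same size, so they are disjoint. A cell is
\emph{usable} if its parent is a star. A \emph{source} is a product whose left
operand is a universal star.

The \emph{canonical word} of an expression is the member of its language
obtained by taking the left operand of every sum and the empty word for every
star. The \emph{access word} of a downward path is the concatenation, from the
top, of the canonical words of the left operands of those products at which the
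path goes right.

\begin{lemma}\label{lem:typical}
There is a constant $C_1$ with the following property. Let $k\le\log n$ and
$m\le3\log n$, and suppose that
\[
 M_*=n\lambda^m\,2^{-C_1k}(\log n)^{-C_1}\ge1 .
\]
Then, with high probability:
\begin{enumerate}
\item[(a)] some source has at least $M_*$ usable cells in its right operand;
\item[(b)] there are at most $n2^{-m}\log n$ cells;
\item[(c)] all access words have length at most $\sqrt n\log^3n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=O(\log n)$ be the size of a starred cell, and let $\pi$ be the total
weight of starred cells. Put $M_0=n\pi/(4s)$ and
$d=\lceil3\ln n/(q\pi_0)\rceil$. We have $\pi\ge2^{-Ck}m^{-5/2}\lambda^m$ and
$\log n\le d\le2^{Ck}\log n$. So we can choose $C_1$ such that
$M_0\ge2d^3M_*$. In particular, $M_0\ge\log^3n$.

Cut a sequence of $n$ independent symbols into $\lfloor n/s\rfloor$ blocks of
length $s$. Each block is the prefix notation of a starred cell with probability
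$\pi$. By the Chernoff bound, there are at least $M_0$ such blocks except with
probability $\exp(-cM_0)$. By Lemma~\ref{lem:count}(a), a uniform expression has
at least $M_0$ usable cells with high probability.

By the path formula, $\tau$ has on average $(1-q\pi_0)^d\le n^{-3}$ nodes at
depth $d$ that are not in the right operand of a source. So, with high
probability, a uniform expression has none. By Lemma~\ref{lem:count}(b) it has
$O(d^{5/2})$ nodes of depth at most $d$ on average, and hence at most $d^3$ with
high probability. Then at least $M_0-d^3\ge M_0/2$ usable cells lie in the right
operands of at most $d^3$ sources. This proves (a).

Part (b) follows from Lemma~\ref{lem:count}(c) and Markov's inequality.

For (c), let $h=\lfloor\sqrt n\log n\rfloor$. View a path with $h$ steps as a
context with $h$ nodes and $r$ holes, where $r-1$ is the number of binary steps.
These contexts have total weight $1$, and those with $r\le h/2$ have total weight
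at most $\exp(-ch)$. For the others, Hoeffding's inequality gives
$\PP(Y_{n-h}=-r)\le\exp(-h^2/8n)$. By~\eqref{eq:dwass} and
Lemma~\ref{lem:count}(a), the height is less than $h$ with high probability.

The nodes visited in computing the canonical word of $\tau$ form a branching
process with at most two children per node and mean $3q<3/4$. Their number
exceeds $\log^2n$ with probability at most $\exp(-c\log^2n)$. Take a union bound
over the $n$ places where a subexpression can start in prefix notation, and apply
Lemma~\ref{lem:count}(a). With high probability all subexpressions have canonical
words of length at most $\log^2n$, which proves (c).
\end{proof}

\subsection{A Superpolynomial Bound}
\begin{theorem}\label{th:small}
There are constants $c,C>0$ such that, for $2\le k\le c\log n$, a uniform regular
expression of size $n$ satisfies with high probability
\[
 \log H(e)\ge\max\big(n^{0.003},\ n^{1-5/\log k}\,2^{-Ck}\big).
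\]
In particular, $H(e)\ge2^{n^{1-o(1)}}$ with high probability if $k\to\infty$ and
$k=o(\log n)$.
\end{theorem}
\begin{proof}
We choose $m$ and an integer $M\le M_*$ at the end. Condition on the whole
expression except the names of the actions in the keys of its cells. Changing
these names does not affect which nodes are cells or sources, nor the events of
Lemma~\ref{lem:typical}, which we assume to hold. The words spelled by the keys
are then independent and uniform in $\Sigma^m$.

Fix a source and $M$ usable cells in its right operand. Number these cells
$1,\ldots,M$, and let $u_i$ be the word spelled by the key of cell $i$. Let $v_0$
be the access word of the path from the root to the source. Let $v_i$ be that of
the path from the right operand of the source to cell $i$. Canonical words do not
enter stars, so the $v_i$ do not depend on the keys. Fix $a\in\Sigma$ and put
\[
 x_0=v_0a^m,\qquad x_i=a^mv_iu_ia^m,\qquad
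 w_I=x_0\prod_{i\in I}x_i\quad\text{for }I\subseteq\{1,\ldots,M\}.
\]
Every factor of length $m$ of $w_I$ is a factor of some $x_i$ with
$i\in I\cup\{0\}$. Call cell $i$ \emph{good} if $u_i$ is not a factor of any
$x_j$ with $j\ne i$, and is not spelled by the key of any other cell of $e$. By
independence, cell $i$ fails to be good with probability at most
\begin{equation}\label{eq:bad}
 k^{-m}\Big((M+1)(\sqrt n\log^3n+3m)+n2^{-m}\log n\Big).
\end{equation}

Let cell $i$ be good, and write it as $(wV)^*$. The positions of $V$ have a common
continuation $g_i$, whose first two factors are $V$ and $(wV)^*$. We claim that
\[
 g_i\in\Delta_{w_I}(e)\quad\text{if and only if}\quad i\in I .
\]
Suppose that $i\in I$. A run can read $v_0$, wait in the universal star of the
source until $v_iu_i$ begins, read $v_iu_i$, and stay in $V$ until the end.

Conversely, let $y\in S_{w_I}$ with $\f{con}(y)=g_i$. The second factor of $y$ is
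a cell whose key spells $u_i$, so it is cell $i$. This cell is usable, so it is
not the right operand of a product. Hence it contains $y$. As the first factor
of $y$ is $V$, either $y$ is in $V$ or $y$ is the last position of $w$. In both
cases a run that ends at $y$ has read $u_i$, and so $i\in I$.

Different sets of good cells therefore give different nonempty sets of partial
derivatives. If~\eqref{eq:bad} tends to $0$, then by Markov's inequality
$\log H(e)\ge M/2$ with high probability.

First take $m=\lceil0.505\log n\rceil$ and $M=\lfloor n^{0.004}\rfloor$. Since
$k^m\ge2^m\ge n^{0.505}$, the bound~\eqref{eq:bad} tends to $0$. Since
$0.505\log(31/8)<0.987$, we have $n\lambda^m\ge n^{0.013}/4$. Thus $M\le M_*$ when
$c$ is small enough, and we obtain the first bound.

For the second bound let $C=C_1$. We may assume that it exceeds the first one.
Take $m=\lceil2\log n/\log k\rceil$ and $M=\lfloor M_*\rfloor\le n$. Then
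$k^m\ge n^2$, so~\eqref{eq:bad} tends to $0$. Also
$\lambda^m\ge4^{-m}\ge n^{-4/\log k}/4$. As $k\le\log n$, the number
$n^{1/\log k}$ exceeds every fixed power of $\log n$. Hence
$M/2\ge n^{1-5/\log k}2^{-C_1k}$.
\end{proof}

By~\eqref{eq:con}, the same lower bound applies to the subset construction on the
position automaton.

\section{Counting States of the Minimal Automaton}
The sets found in the last section may all denote the same language, because a
universal star near the root can absorb the cells below it. To avoid this we
need memories that are almost as frequent as the subexpressions that could hide
them. We achieve this by using one definition for both, at two scales chosen by
the pigeonhole principle. Throughout this section $k$ is sufficiently large, and
asymptotic notation refers to $k\to\infty$.

\subsection{Gates and Zones}
Let $m=\lceil k/\sqrt{\log k}\,\rceil$. Then $m=o(k)$, while $k^m$ exceeds every
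quantity of the form $2^{O(k)}$. A \emph{password} is a left-bracketed product of
$m$ actions. A \emph{gate} is a context $((w\,\square)\,w')^*$, where $w$ and $w'$
are passwords, called its \emph{entry} and its \emph{exit}. The gates have total
weight $\beta=2^{-o(k)}$. The only star of a gate is its root, so two occurrences
of gates have no node in common.

The \emph{top zone} of an expression is the context obtained by emptying the
holes of its outermost gates. The removed subexpressions have top zones of their
own, and so the expression is decomposed into a tree of \emph{zones}. Filling the
holes of a zone $z$ neither creates nor destroys gates rooted in $z$. Hence an
expression has top zone $z$ exactly when it begins with $z$. A \emph{pointed
zone} is a zone with a distinguished hole, and has the weight of that zone.

Let $z^\circ$ be the regular expression obtained from $z$ by replacing its gates
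by $1$. We call $z$ \emph{$T$-dense} if every word of length $T$ is a factor of a
word of $\lang(z^\circ)$. A $T$-dense zone is also dense for all smaller lengths.
Put $Z=(k/\beta)^9=2^{o(k)}$, and call a zone \emph{small} if it has at most $Z$
nodes. Let $\delta(T)$ be the total weight of the small $T$-dense zones.

\begin{lemma}\label{lem:zones}
\leavevmode
\begin{enumerate}
\item[(a)] The pointed zones have total weight $1$. Those that are not small have
total weight at most $2^{-k^2}$.
\item[(b)] There are constants $A,\eta>0$ such that
$2^{-Ak}\le\delta(T)\le2^{-\eta k}$ for all $T\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Three given consecutive steps of the random path lead from the root of a gate to
its hole with probability $\beta$. So the infinite random path almost surely
enters the hole of a gate. Applying the path formula to the first such entry, and
summing over its depth, shows that the top zone of $\tau$ has one hole on
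average. This is the first claim.

In the same way, the top zone of $\tau$ has a node at depth $D$ with probability
at most $(1-\beta)^{\lfloor D/3\rfloor}$. Let $X_i$ be the number of nodes of
$\tau$ of depth less than $i$. Put $\sigma=1/(16D^2)$ and
$u_i=\EE\exp(\sigma X_i)-1$. Then $u_0=0$ and
\[
 1+u_{i+1}=\exp(\sigma)\,(1+u_i+2qu_i^2).
\]
If $u_i\le4\sigma D$, then $2qu_i^2\le\sigma/2$, and so $u_{i+1}\le u_i+4\sigma$.
By induction $u_D\le4\sigma D\le1$. Hence
$\PP(X_D>x)\le2\exp(-x/16D^2)$. Taking $D=\lceil x^{1/3}\rceil$, we see that the
size $s$ of the top zone satisfies
\[
 \PP(s>x)\le C\exp(-c\beta x^{1/3}).
\]
A zone has at most $s$ holes. Since $\beta Z^{1/3}=k^3/\beta^2$, the zones with
$s>Z$ contribute at most $2^{-k^2}$ to the expectation of $s$. This proves (a).

Universal stars are small zones that are $T$-dense for every $T$. This gives the
lower bound in (b). For the upper bound, fix $j\le k$ distinct actions. If the top
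zone of $\tau$ is small and $T$-dense, then some path along $\to$ in that zone
reads these actions in succession. Its positions form a connected set in $\tau$
whose lowest common ancestor has depth at most $Z$. By Lemma~\ref{lem:sets}(a),
this has probability at most $(Z+1)C^j(j/k)^j$. Take $j=\lfloor k/2C\rfloor$.
\end{proof}

\subsection{Memories}
Let $N=\lceil2^{3Ak}\rceil$ and $T_i=kN^{3i}$. Fix a constant $i_0$ with
$(3/2)^{i_0}\eta>A$. By Lemma~\ref{lem:zones}(b), the inequality
$\delta(T_{i+1})<\delta(T_i)^{3/2}$ cannot hold for all $i<i_0$. So there is
$T\ge k$ with
\begin{equation}\label{eq:scale}
 T=2^{O(k)}\qquad\text{and}\qquad\delta(N^3T)\ge\delta(T)^{3/2}.
\end{equation}
We fix such a $T$. A zone of an expression is a \emph{memory} if it is
$N^3T$-dense and none of its proper ancestors in the tree of zones is $T$-dense.
This property does not depend on the names of the actions in the passwords of the
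gates.

\begin{lemma}\label{lem:memories}
A uniform regular expression of size $N$ has on average at least $2^{\eta k/3}$
memories.
\end{lemma}
\begin{proof}
Put $\delta=\delta(T)$ and $d=\lfloor1/(8Z\delta)\rfloor$. Note that
$Z\delta\to0$. Call a pointed zone \emph{allowed} if it is small and not
$T$-dense. By Lemma~\ref{lem:zones}, the allowed pointed zones have total weight
at least $1-Z\delta-2^{-k^2}\ge1-2Z\delta$. Among them are the sums of two gates,
which have two holes and, as pointed zones, total weight $2q\beta^2$.

Let $d\le h<2d$. Take allowed pointed zones $z_0,\ldots,z_{h-1}$ and a small
$N^3T$-dense zone $z_h$. Form a context $\gamma$ by placing each of them in the
distinguished hole of the previous one. If an expression begins with $\gamma$,
then $z_h$ is a memory of it. Each memory arises from at most one such chain.

The context has at most $2dZ\le2^{Ak}\le\sqrt{N/2}$ nodes, and at most as many
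holes. So Lemma~\ref{lem:count}(b) gives it probability at least
$c\,r(\gamma)\omega(\gamma)$, where $r(\gamma)$ is its number of holes. Now
$r(\gamma)$ is at least the number of $i<h$ for which $z_i$ is a sum of two gates.
Summing over the chains for a fixed $h$, we get
\[
 \sum r(\gamma)\,\omega(\gamma)\ \ge\
 h\cdot2q\beta^2\,(1-2Z\delta)^{h-1}\,\delta(N^3T)\ \ge\ dq\beta^2\,\delta(N^3T).
\]
There are $d$ values of $h$. By~\eqref{eq:scale}, the expected number of memories
is at least
\[
 c\,d^2\beta^2\delta^{3/2}\ \ge\ 2^{-o(k)}\,\delta^{-1/2}\ \ge\ 2^{\eta k/3}.
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:separate}
Let $f$ be a regular expression of size $N$ with $X$ memories. Choose the actions
in the passwords of its gates, and in two further passwords $w$ and $w'$,
independently and uniformly. With probability at least $1/2$, the language
$\Sigma^*w\,\lang(f)\,w'$ has at least $2^X$ left quotients.
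\end{lemma}
\begin{proof}
We regard $w$ and $w'$ as the entry and the exit of the top zone. Every other
zone has the entry and the exit of the gate whose hole it fills. In this proof,
``password'' refers only to these entries and exits.

For each zone $z$ that is not $T$-dense, choose a word of length $T$ that is not a
factor of any word of $\lang(z^\circ)$. Let $\mu$ be the concatenation of these
words, followed by one action $a$, and put $P=a^m\mu a^m$. For a leaf $y$ of some
$z^\circ$, which may stand for a gate, let $\f{pre}(y)$ be the access word of the
path to $y$ in $z^\circ$. Let $\f{post}(y)$ be the concatenation, from the bottom,
of the canonical words of the right operands of those products at which this path
goes left. Call the words
\[
 \f{pre}(y),\qquad\f{post}(y),\qquad\f{pre}(y)\,P\,\f{post}(y')
\]
\emph{fillers}. They can be fixed before the passwords are chosen. There are
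$2^{O(k)}$ fillers, each of length $2^{O(k)}$.

Consider a word $uvu'$, where $u$ and $u'$ are two different passwords and $v$ is a
filler. An \emph{accident} is an appearance of the word of some password $u''$ as
a factor of $uvu'$, other than $u$ or $u'$ in its own place. Each possible
accident has probability $k^{-m}$. This is clear if $u''$ is neither $u$ nor $u'$.
If $u''$ is $u$, its letters are forced one after another from right to left, and
if it is $u'$, from left to right. There are $2^{O(k)}$ possible accidents, so
with probability at least $1/2$ none occurs. We assume this from now on.

For the top zone $z$, put $\f{in}(z)=w$ and $\f{out}(z)=w'$. If $z'$ fills a gate
$y$ of $z$, with entry $u$ and exit $u'$, put
\[
 \f{in}(z')=\f{in}(z)\,\f{pre}(y)\,u,\qquad
 \f{out}(z')=u'\,\f{post}(y)\,\f{out}(z).
\]
For every zone $z$ we have $|\f{in}(z)|\le N+m$ and
$\f{in}(z)\lang(z^\circ)\f{out}(z)\subseteq w\lang(f)w'$.

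Let $I=\{z_1,\ldots,z_h\}$ be a set of memories. We define words
$W_{h+1},\ldots,W_1$ in this order, starting from $W_{h+1}=P$. All of them will
have length at most $|P|+N(2N+m)\le N^3T$. Since $z_i$ is $N^3T$-dense, $W_{i+1}$
is carried by a path in $z_i^\circ$ from some position $y_i$ to some position
$y_i'$. Put
\[
 W_i=\f{in}(z_i)\,\f{pre}(y_i)\,W_{i+1},\qquad W_I=W_1 .
\]
By construction, $W_I\,\f{post}(y_i')\,\f{out}(z_i)$ belongs to
$\Sigma^*w\lang(f)w'$. It remains to show that
\[
 x=W_J\,\f{post}(y_i')\,\f{out}(z_i)
\]
does not belong to this language when $J$ is a set of memories with $z_i\notin J$.

The word $x$ is an alternating product of passwords and fillers, or a suffix of
one if $J=\emptyset$. Consecutive passwords in it are different, because the top
zone can be a memory only if it is the only one. As there are no accidents, the
word of a password appears in $x$ only where we have put it. So the entries that
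appear are those of the members of $J$ and of their ancestors, and they precede
$P$. The exits that appear are those of $z_i$ and of its ancestors, and they
follow $P$.

Suppose that $x$ has an accepting run in $V((wf)w')$, where $V$ is a universal
star. The run leaves $V$ before $P$, since it must read $w$. While it reads $\mu$,
it visits no position of a password, for otherwise it would read that whole
password within $P$. A move $y\to y'$ between two positions outside the passwords
stays in one zone $z$, and is also a move in $z^\circ$. So $\mu$ is carried by a
path in a single $z^\circ$, and hence is a factor of a word of $\lang(z^\circ)$. By
the choice of $\mu$, the zone $z$ is $T$-dense. The run reads both the entry and
the exit of $z$. Since proper ancestors of memories are not $T$-dense, we get
$z\in J$ and $z=z_i$, a contradiction.
\end{proof}

\subsection{A Doubly Exponential Bound}
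\begin{theorem}\label{th:minimal}
There are constants $c,C>0$ such that, for uniform regular expressions with
$C\le k\le c\log n$,
\[
 \EE_n[\f{sc}]\ge2^{2^{ck}} .
\]
In particular, $\EE_n[\f{sc}]\ge2^{n^{\Omega(\varepsilon)}}$ if
$k=\lfloor\varepsilon\log n\rfloor$ for a fixed $0<\varepsilon\le c$.
\end{theorem}
\begin{proof}
Consider the expressions of size $n$ of the form $(V+g)((wf)w')$, where $V$ is a
universal star, $w$ and $w'$ are passwords, and $|f|=N$. If $c$ is small enough,
then $|g|=n-N-O(k)\ge n/2$. By Lemma~\ref{lem:count}(a), a uniform expression has
this form with probability $\Omega(\pi_0\beta N^{-3/2})=2^{-O(k)}$. Given that it
does, $f$, $w$ and $w'$ are independent and uniform, and the language is
$\Sigma^*w\lang(f)w'$. Let $X$ be the number of memories of $f$. By
Lemma~\ref{lem:separate}, Jensen's inequality and Lemma~\ref{lem:memories},
\[
 \EE_n[\f{sc}]\ \ge\ 2^{-O(k)}\,\EE_N\big[2^{X}\big]
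 \ \ge\ 2^{\,\EE_N[X]-O(k)}\ \ge\ 2^{\,2^{\eta k/3}-O(k)} .
 \qedhere
\]
\end{proof}

\section{Deciding KAT and Hoare Logic on Average}
One of the two experiments in~\cite{abm12} compares a random expression with
itself, and so measures $H$. The other compares two independent expressions. For
regular expressions it has a threshold of the same order.

\begin{corollary}
Let $e$ and $f$ be independent uniform expressions of size $n$. Under either
hypothesis of Theorem~\ref{th:linear}, the procedure $\f{equiv}$ makes $O(n^2)$
iterations on $(e,f)$ on average. For regular expressions with
$2\le k\le c\log n$, it makes $2^{n^{\Omega(1)}}$ iterations on average.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{th:linear} and independence. For the
lower bound, Lemma~\ref{lem:count}(b) shows that, with probability $2^{-O(k)}$, we
have $e=V+e'$ and $f=V'+f'$ for universal stars $V$ and $V'$. Then $e$ and $f$ are
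equivalent, so there are at least $H(e)$ iterations. For nonempty $x$ we have
$\Delta_x(e)=\{1V\}\cup\Delta_x(e')$, and thus $H(e)\ge(H(e')-1)/2$. The expression
$e'$ is uniform of size $n-2k-1$, and Theorem~\ref{th:small} applies to it.
\end{proof}

Propositional Hoare logic is treated in~\cite{abm12} by derivatives modulo a set
$\Gamma$ of assumptions of the forms $bp\overline{b'}=0$ and $b\le b'$. If $\alpha$
violates an inequality of $\Gamma$, then $\del^\Gamma(e)=\emptyset$. Otherwise
$\del^\Gamma$ obeys the rules for $\del$, with one change. The only member of
$\del^\Gamma(p)$ is the conjunction of those $b'$ for which $bp\overline{b'}=0$ is
in $\Gamma$ and $\alpha$ satisfies $b$. A Hoare triple is encoded as an equation
$e=0$, which is decided by running through the nonempty sets $\Delta^\Gamma_x(e)$.

\begin{corollary}
Assume either hypothesis of Theorem~\ref{th:linear}. Let $\Gamma$ depend
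arbitrarily on $e$, with at most $g$ assumptions $bp\overline{b'}=0$ for each action
$p$. Then the average number of sets $\Delta_x^\Gamma(e)$ is $O(2^gn)$.
\end{corollary}
\begin{proof}
Let $x$ be nonempty. By induction on $x$, the set $\Delta^\Gamma_x(e)$ consists of
the continuations of some $S\subseteq S_x$, with the leading $1$ replaced by the
conjunction for the last pair $\alpha p$ of $x$. A nonempty $S$ determines $p$, and
$p$ has at most $2^g$ conjunctions. So there are at most $2+2^g(n+\f{mult}(e))$
sets, and Proposition~\ref{prop:mult} applies.
\end{proof}

Both corollaries count iterations. With $l$ primitive tests, one iteration of the
procedure of~\cite{abm12} may still enumerate $2^l$ assignments.

\section{Conclusion}
On uniform regular expressions, derivatives give an automaton of asymptotically
minimal average size once the alphabet has $C\log n$ letters, and almost always a
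superpolynomial one when it has between $2$ and $c\log n$ letters. Experiments in
which $k$ is comparable to $\log n$ should therefore not be extrapolated to larger
expressions over the same alphabet. Our constants are far apart, and it remains
open whether the change happens at a single value of $k/\log n$. The lower bound
for the minimal DFA is a bound on the average, and we do not know whether it holds
with high probability. For KAT we have only upper bounds, and they do not cover few
actions, or many more tests than actions. Finally, Theorem~\ref{th:minimal}
concerns methods that build a whole DFA. It would be useful to know whether some
other method decides equivalence in polynomial average time for all alphabet
sizes at once.

\begin{thebibliography}{99}
\bibitem{amr09} M. Almeida, N. Moreira \& R. Reis (2009): \emph{Testing the
Equivalence of Regular Languages}. arXiv:0907.5058.

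\bibitem{abm12} R. Almeida, S. Broda \& N. Moreira (2012): \emph{Deciding KAT and
Hoare Logic with Derivatives}. In: GandALF 2012. arXiv:1210.2456.

\bibitem{antimirov96} V. Antimirov (1996): \emph{Partial Derivatives of Regular
Expressions and Finite Automaton Constructions}. Theoretical Computer Science 155.

\bibitem{birget92} J.-C. Birget (1992): \emph{Intersection and Union of Regular
Languages and State Complexity}. Information Processing Letters 43.

\bibitem{bmmr11} S. Broda, A. Machiavelo, N. Moreira \& R. Reis (2011): \emph{On
the Average State Complexity of Partial Derivative Automata: An Analytic
Combinatorics Approach}. International Journal of Foundations of Computer Science
22.

\bibitem{bmmr13} S. Broda, A. Machiavelo, N. Moreira \& R. Reis (2013): \emph{On
the Average Size of Glushkov and Equation Automata for KAT Expressions}. In: FCT
2013.

\bibitem{bmmr21} S. Broda, A. Machiavelo, N. Moreira \& R. Reis (2021): \emph{On
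the Uniform Distribution of Regular Expressions}. arXiv:2103.13175.

\bibitem{cdkn24} A. Carayol, P. Duchon, F. Koechlin \& C. Nicaud (2024):
\emph{Random Deterministic Automata With One Added Transition}. arXiv:2402.06591.

\bibitem{cz02} J.-M. Champarnaud \& D. Ziadi (2002): \emph{Canonical Derivatives,
Partial Derivatives and Finite Automaton Constructions}. Theoretical Computer
Science 289.

\bibitem{cks96} E. Cohen, D. Kozen \& F. Smith (1996): \emph{The Complexity of
Kleene Algebra with Tests}. Technical Report 96-1598, Cornell University.

\bibitem{dfn13} S. De Felice \& C. Nicaud (2013): \emph{Brzozowski Algorithm Is
Generically Super-Polynomial for Deterministic Automata}. In: DLT 2013.

\bibitem{janson12} S. Janson (2012): \emph{Simply Generated Trees, Conditioned
Galton--Watson Trees, Random Allocations and Condensation}. Probability Surveys 9.

\bibitem{knr19} F. Koechlin, C. Nicaud \& P. Rotondo (2019): \emph{Uniform Random
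Expressions Lack Expressivity}. In: MFCS 2019.

\bibitem{kozen97} D. Kozen (1997): \emph{Kleene Algebra with Tests}. ACM
Transactions on Programming Languages and Systems 19.

\bibitem{kozen00} D. Kozen (2000): \emph{On Hoare Logic and Kleene Algebra with
Tests}. ACM Transactions on Computational Logic 1.

\bibitem{lpp95} R. Lyons, R. Pemantle \& Y. Peres (1995): \emph{Conceptual Proofs
of $L\log L$ Criteria for Mean Behavior of Branching Processes}. Annals of
Probability 23.

\bibitem{nicaud09} C. Nicaud (2009): \emph{On the Average Size of Glushkov's
Automata}. In: LATA 2009.

\bibitem{pous15} D. Pous (2015): \emph{Symbolic Algorithms for Language
Equivalence and Kleene Algebra with Tests}. In: POPL 2015. arXiv:1407.3213.
\end{thebibliography}
\end{document}
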